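\documentclass[a4paper]{article}
\usepackage[utf8]{inputenc}
\usepackage[cm]{fullpage}
\usepackage{amsmath,amssymb,amsfonts,amsthm}
\usepackage[round]{natbib}
\usepackage{hyperref}
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{claim}[theorem]{Claim}
\newtheorem{example}[theorem]{Example}
\newtheorem{corollary}[theorem]{Corollary}
\allowdisplaybreaks
\DeclareMathOperator{\Tr}{tr}
\DeclareMathOperator{\sign}{sign}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bg}{\mathbf{g}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\ba}{\mathbf{a}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\bI}{\mathbf{I}}
\newcommand{\bP}{\mathbf{P}}
\newcommand{\bU}{\mathbf{U}}
\newcommand{\bV}{\mathbf{V}}
\newcommand{\bZ}{\mathbf{Z}}
\newcommand{\bth}{\boldsymbol{\theta}}
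\newcommand{\bet}{\boldsymbol{\eta}}
\newcommand{\bmu}{\boldsymbol{\mu}}
\newcommand{\bphi}{\boldsymbol{\phi}}
\newcommand{\bXi}{\boldsymbol{\Xi}}

\title{Dimension-Free Confidence Bounds for \\ C$^2$UCB and Other Optimistic Algorithms}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Optimistic linear bandit algorithms widen their confidence intervals by a factor of about $\sqrt d$ to allow for adaptive sampling. We construct an estimator for which a polylogarithmic factor suffices, in any dimension, under every sampling rule that learns about the rewards only through the estimates. For contexts that do not react to the raw rewards, this lowers the regret bound of the C$^2$UCB contextual combinatorial bandit from $\tilde O(d\sqrt{kn}+dk)$ to $\tilde O(\sqrt{dkn\log m}+dk)$, still with one call per round to an approximation oracle. The leading term is optimal. The same estimator yields regret of order $\sqrt{n\Gamma}$, up to horizon and logarithmic factors, in kernel Markov decision processes with information gain $\Gamma$.
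\end{abstract}

\section{Introduction}\label{sec:intro}
The regret bound of \citet{qin} for C$^2$UCB is a product of two quantities. One is a sum of context norms, controlled by a determinant inequality that \citet{oetomo} repaired and showed to be sharp. The other is the radius $\beta$ in a confidence bound
\begin{equation}\label{eq:ci}
|\hat\mu(\bx)-\bth^T\bx|\leq\beta\,\|\bx\|_{\bV^{-1}}\;,\qquad \bV=\bI+\textstyle\sum_s\bx_s\bx_s^T\;,
\end{equation}
where the sum runs over the contexts sampled so far. When these are chosen in advance, a logarithmic radius suffices. A bandit chooses them using its earlier estimates, and the standard radius in dimension $d$ is then of order $\sqrt d$, up to logarithms \citep{abbasi}. To ask whether this price must be paid, we separate the \emph{estimator} from everything that uses it, which we call the \emph{analyst}.

Fix $\bth$ with $\|\bth\|\leq B$, in $\R^d$ or in a separable Hilbert space. The analyst requests at most $N$ samples and makes at most $K$ queries, interleaved in any order.
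\begin{itemize}
\item To \emph{sample}, it picks $\bx_s$ with $\|\bx_s\|\leq1$ and a centred $1$-sub-Gaussian noise law. The estimator receives $\bx_s$ and $y_s=\bth^T\bx_s+\eta_s$, with $\eta_s$ drawn afresh from that law. The analyst does not receive $y_s$.
\item To \emph{query}, it picks any $\bx$ and receives an estimate $\hat\mu(\bx)$.
\end{itemize}
The analyst may know $\bth$, may randomise, and may base each move on all previous answers. It obeys these rules whatever answers it is given. One would like the following to be true.

\begin{claim}\label{claim:false}
The ridge estimator $\hat\mu(\bx)=\bx^T\bV^{-1}\sum_sy_s\bx_s$ satisfies \eqref{eq:ci} at every query, with probability at least $1-\delta$, for some $\beta=(1+B)\operatorname{polylog}(KN/\delta)$.
\end{claim}

Claim~\ref{claim:false} is false, as we recall in Section~\ref{sec:counter}. Our main result, proved in Section~\ref{sec:proof}, is that it holds for a different estimator.

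\begin{theorem}\label{thm:main}
Let $\delta\in(0,1)$, $J=\lceil\log N\rceil+3$ and $\ell=\log(5JKN/\delta)$. There is a randomised estimator such that, for every analyst, with probability at least $1-\delta$, the bound \eqref{eq:ci} holds at every query with
\[
\beta=(4B+17)\,J^{3/2}\sqrt{\ell}\;.
\]
In $\R^d$ it stores $O(Jd^2)$ numbers and, on the same event, uses $O(J(N+K)d^2)$ arithmetic operations in total.
\end{theorem}

For C$^2$UCB, which plays up to $k$ of $m$ arms in each of $n$ rounds, the queries are the offered contexts and the samples are the played ones. The analyst comprises the index rule, the optimisation oracle and the source of contexts. Section~\ref{sec:implications} derives regret $\tilde O(\sqrt{dkn\log m}+dk)$. The best bound we know of, even for contexts fixed in advance, is the $\tilde O(d\sqrt{kn}+dk)$ of \citet{takemura}, whose matching lower bound uses $k2^d$ arms. A logarithmic dependence on $m$ was known for Bayesian regret under a Gaussian prior \citep{wen}. The same section gives online kernel confidence intervals of the width sought by \citet{vsj}, the kernel reinforcement learning rate sought by \citet{vakili}, and an $N^{-1/2}$ rate for adaptive statistical queries. Section~\ref{sec:discussion} discusses sharpness and the limits of the model.

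The established way to save the factor $\sqrt d$ is layered elimination \citep{auer,chu,valko,li}. It secures independence by dictating which arm is played, so it supplies no intervals when the choice is made by an approximation oracle or by value iteration. \citet{lattimore} showed, in continuous time, that the ridge radius cannot be improved in general. Online debiasing \citep{deshpande,khamaru} gives valid intervals under further conditions on the design, and \citet{neel} use differential privacy to limit the bias of adaptively gathered data.

Our proof borrows three ideas. From adaptive data analysis we take a holdout that reports only disagreements, analysed by counting transcripts \citep{dwork,blum}. From private query release we take a public hypothesis that is updated when it errs \citep{roth,hardt}. The update is that of the $p$-norm perceptron \citep{grove}. The new step is to chain logarithmically many holdouts, fit the \emph{differences} between neighbours, and show that the number of updates falls geometrically along the chain.

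\paragraph{Notation.} We write $\|\bx\|_{\mathbf M}=\sqrt{\bx^T\mathbf M\bx}$, and keep matrix notation in Hilbert spaces. For matrices, $\langle\cdot,\cdot\rangle$ is the entrywise inner product and $\bU(s)$ is row $s$ of $\bU$. Logarithms are natural. In regret bounds for C$^2$UCB, $\tilde O$ hides powers of $\log(kn/\delta)$.

\paragraph{Determinant Inequality.} \citet[Lemma 2]{oetomo} prove that if $\bV_0$ is positive definite and $\bV_t=\bV_{t-1}+\sum_{i\in S_t}\bx_t(i)\bx_t(i)^T$, then $\det\bV_n\geq\det\bV_0\prod_{t=1}^n(1+\rho_t)$, where $\rho_t=\sum_{i\in S_t}\|\bx_t(i)\|^2_{\bV_{t-1}^{-1}}$. Since $\min\{1,\rho\}\leq\frac32\log(1+\rho)$ for $\rho\geq0$, taking $\bV_0=\lambda\bI$ gives
\begin{equation}\label{eq:det}
\sum_{t=1}^n\min\{1,\rho_t\}\leq\tfrac32\log\det(\bV_n/\lambda)\;.
\end{equation}
This also holds in a Hilbert space, by restriction to the span of the contexts.

\paragraph{Smoothness of $p$-Norms.} For $p\geq2$, the function $\varphi(\bu)=\|\bu\|_p^2$ satisfies \citep[Chapter 5]{beck}
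\begin{equation}\label{eq:smooth}
\varphi(\bu+\mathbf v)\leq\varphi(\bu)+\nabla\varphi(\bu)^T\mathbf v+(p-1)\varphi(\mathbf v)\;.
\end{equation}

\section{A Counterexample}\label{sec:counter}
Ridge estimates disclose the noise, and the analyst can align later contexts with it. The effect is known \citep{book,lattimore}. Here is a version that fits our protocol.

\begin{example}
Let $\bth=\mathbf 0$ and let $\be_0,\dots,\be_d$ be orthonormal. For each $i\in[d]$, sample $\be_i$ with uniform noise $\eta_i\in\{\pm1\}$ and query $\be_i$. The answer is $\eta_i/2$. Then sample $(\be_i+\eta_i\be_0)/\sqrt2$ without noise. At the end, $\sum_sy_s\bx_s=\sum_i\eta_i\be_i$, and the nonzero entries of $\bV$ are
\[
V_{00}=1+d/2\;,\qquad V_{ii}=5/2\;,\qquad V_{0i}=V_{i0}=\eta_i/2\;.
\]
Eliminating coordinates $1,\dots,d$ leaves the Schur complement $1+2d/5$. A final query at $\be_0$ therefore has
\[
\hat\mu(\be_0)=-\frac{d/5}{1+2d/5}\;,\qquad \|\be_0\|_{\bV^{-1}}=\frac1{\sqrt{1+2d/5}}\;.
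\]
Thus \eqref{eq:ci} requires $\beta\geq d/\sqrt{25+10d}$, although $N=2d$ and $K=d+1$.
\end{example}

\section{Proof of Theorem~\ref{thm:main}}\label{sec:proof}
We allow vector outcomes $\by_s\in\R^D$, which Section~\ref{sec:implications} needs. Fix vectors $\bth_\bg$, indexed by $\bg\in[-1,1]^D$, with $\|\bth_\bg\|\leq B$. To sample, the analyst now picks $\bx_s$ with $\|\bx_s\|\leq1$ and a law for $\by_s$. Under that law, with $\bet_s=\by_s-\E\by_s$, we require for all $\bg\in[-1,1]^D$ and $\bu\in\R^D$ that
\begin{equation}\label{eq:noise}
\E[\bg^T\by_s]=\bth_\bg^T\bx_s\;,\qquad
\E\exp(\bu^T\bet_s)\leq\exp(\|\bu\|_\infty^2/2)\;,\qquad
\E\exp(\|\bet_s\|_1^2/4)\leq3\;.
\end{equation}
A query is a pair $(\bx,\bg)$, and its target is $\mu=\bth_\bg^T\bx$.

The setting of Theorem~\ref{thm:main} is the case $D=1$, $\bth_g=g\bth$, since a $1$-sub-Gaussian variable has $\E\exp(\eta^2/4)\leq\sqrt2$. The last two conditions in \eqref{eq:noise} also hold whenever $\|\by_s\|_1\leq1$, by Hoeffding's lemma and because then $\|\bet_s\|_1\leq2$.

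\paragraph{The Estimator.} Given a regulariser $\lambda>0$, and with $J,\ell$ as in Theorem~\ref{thm:main}, put
\[
p=\max\{2,2\log D\}\;,\qquad \tau=\sqrt{\frac{\ell}{2p}}\;,\qquad W=2B\sqrt\lambda+12p\tau\;,\qquad \Phi(\bU)=\sum_{s=1}^N\|\bU(s)\|_p^2\;.
\]
Sample $s$ is assigned on arrival to an independent uniform \emph{fold} $j_s\in[J]$. Let $F_j$ be the set of samples now in fold $j$, and let $\bA_j=\lambda\bI+\sum_{s\in F_j}\bx_s\bx_s^T$. For each \emph{level} $j\in[J-1]$ the estimator keeps a matrix $\bU_j\in\R^{N\times D}$. It starts at zero and is carried over from one query to the next.

On a query $(\bx,\bg)$ with $\bx\neq\mathbf0$, define a width, and the ridge weights $\ba_j\in\R^N$ and ridge estimate of each fold, by
\[
w=w(\bx)=\max_{j\in[J]}\|\bx\|_{\bA_j^{-1}}\;,\qquad
a_j(s)=\mathbf 1\{s\in F_j\}\,\bx_s^T\bA_j^{-1}\bx\;,\qquad
\hat\mu_j=\sum_{s\in F_j}a_j(s)\,\bg^T\by_s\;.
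\]
At each level $j$, set $\bP_j=(\ba_j-\ba_{j+1})\bg^T/w$ and consider the discrepancy
\[
\Delta_j=\frac{\hat\mu_j-\hat\mu_{j+1}}w-\langle\nabla\Phi(\bU_j),\bP_j\rangle\;.
\]
While $|\Delta_j|>W$, make the \emph{correction} $\bU_j\leftarrow\bU_j+\sign(\Delta_j)\,\tau\bP_j$ and recompute $\Delta_j$. When all levels have stopped, return $w$ and
\begin{equation}\label{eq:answer}
\hat\mu=\hat\mu_1-w\sum_{j=1}^{J-1}\langle\nabla\Phi(\bU_j),\bP_j\rangle\;.
\end{equation}
For $\bx=\mathbf0$, return $\hat\mu=w=0$.

The sum of the discrepancies telescopes, so that
\begin{equation}\label{eq:tele}
|\hat\mu-\hat\mu_J|=w\Big|\sum_{j=1}^{J-1}\Delta_j\Big|\leq(J-1)Ww\;.
\end{equation}
Thus the answer tracks the last fold. Yet outcomes outside the first fold enter \eqref{eq:answer} only through the list of corrections. We will show that, with high probability, the last level makes none.

\begin{lemma}\label{lem:general}
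For every analyst satisfying \eqref{eq:noise}, with probability at least $1-\delta$, there are at most $N$ corrections in total and every answer satisfies $|\hat\mu-\mu|\leq JWw$. If $\lambda=2\ell$, then on the same event $w\leq\sqrt{2J}\,\|\bx\|_{\bV^{-1}}$ at every query.
\end{lemma}

\begin{proof}
We use two standard facts about ridge regression. First, $\|\ba_j\|_2^2=\bx^T\bA_j^{-1}(\bA_j-\lambda\bI)\bA_j^{-1}\bx\leq w^2$. Second, by the first condition in \eqref{eq:noise},
\begin{equation}\label{eq:bias}
\Big|\hat\mu_j-\mu-\sum_{s\in F_j}a_j(s)\,\bg^T\bet_s\Big|=\lambda\,|\bth_\bg^T\bA_j^{-1}\bx|\leq B\sqrt\lambda\,w\;.
\end{equation}

\emph{Step 1: each correction raises a potential by $3\ell$.}
Let $\bXi\in\R^{N\times D}$ have rows $\bet_s^T$, with zero rows for samples not yet taken, and define
\[
G_j=\langle\bU_j,\bXi\rangle-\Phi(\bU_j)\;.
\]
This starts at zero. The rows of $\bU_j$ vanish outside $F_j\cup F_{j+1}$, and the row of a newly arrived sample is zero, so $G_j$ changes only at corrections of level $j$.

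Consider such a correction, with sign $\sigma$. The vectors $\ba_j$ and $\ba_{j+1}$ have disjoint supports and $\|\bg\|_p^2\leq D^{2/p}\leq e$. Hence $\Phi(\bP_j)\leq2e\leq6$. By \eqref{eq:bias}, $\langle\bP_j,\bXi\rangle$ is within $2B\sqrt\lambda$ of $(\hat\mu_j-\hat\mu_{j+1})/w$. Applying \eqref{eq:smooth} to each row, the increase in $G_j$ is at least
\begin{equation}\label{eq:gain}
\sigma\tau\langle\bP_j,\bXi-\nabla\Phi(\bU_j)\rangle-6p\tau^2
\geq\tau\big(W-2B\sqrt\lambda\big)-6p\tau^2=6p\tau^2=3\ell\;.
\end{equation}
On the other hand, $\bu^T\bet-\|\bu\|_p^2\leq\|\bu\|_p\|\bet\|_1-\|\bu\|_p^2\leq\|\bet\|_1^2/4$, so
\begin{equation}\label{eq:cap}
G_j\leq\frac14\sum_{s\in F_j\cup F_{j+1}}\|\bet_s\|_1^2\;.
\end{equation}
In particular every loop terminates.

Let $b_j$ be the total number of corrections made at levels $j,\dots,J-1$ over the whole interaction. From now on $G_i$ denotes its final value. By \eqref{eq:gain},
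\begin{equation}\label{eq:lower}
3\ell\,b_j\leq\sum_{i=j}^{J-1}G_i\;.
\end{equation}
Successive conditioning in \eqref{eq:noise} gives $\E\exp(\sum_s\|\bet_s\|_1^2/4)\leq3^N$. So, except with probability $e^{-\ell}$, we have $\sum_s\|\bet_s\|_1^2/4\leq N\log3+\ell$. Then \eqref{eq:cap} and \eqref{eq:lower} give $3\ell b_1\leq2(N\log3+\ell)$. As $\ell\geq2$ and $b_1$ is an integer,
\begin{equation}\label{eq:start}
b_1\leq N\;.
\end{equation}

\emph{Step 2: replaying the interaction without the later folds.}
Realise the interaction from three independent sources: the analyst's randomness $\omega$, the labels $j_1,\dots,j_N$, and independent uniform seeds $\zeta_1,\dots,\zeta_N$. Outcome $\by_s$ is generated from $\zeta_s$ and the law chosen by the analyst.

Fix $j\in\{2,\dots,J\}$. A \emph{$j$-script} is a finite list of triples, each consisting of a query number in $[K]$, a level in $\{j-1,\dots,J-1\}$ and a sign. There are at most $(2JK)^b$ scripts of length $b$. The \emph{replay} of a script is the interaction with the same analyst and the same three sources, with one change. Levels $j-1,\dots,J-1$ do not run their loops, and instead make the corrections listed for the current query. Levels below $j-1$ run as usual, and their loops still terminate by \eqref{eq:gain} and \eqref{eq:cap}. Replays have two properties.
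\begin{enumerate}
\item[(a)] A replay never reads an outcome in folds $j,\dots,J$. Indeed, the loops at levels up to $j-2$ need only $\hat\mu_1,\dots,\hat\mu_{j-1}$, the only fold estimate in \eqref{eq:answer} is $\hat\mu_1$, and $w$ and the $\bP_i$ depend only on contexts, labels and the query. Let $\mathcal G_j$ be the $\sigma$-algebra generated by $\omega$, all the labels, and the seeds $\zeta_s$ with $j_s<j$. Then, for a fixed script, all contexts, chosen laws, queries and matrices $\bU_i$ of the replay are $\mathcal G_j$-measurable. Given $\mathcal G_j$, its noise vectors in folds $j,\dots,J$ are independent and satisfy \eqref{eq:noise}.
\item[(b)] The true interaction coincides with the replay of one $j$-script of length $b_{j-1}$, namely the list of its own corrections at levels $j-1,\dots,J-1$. This follows by induction on the analyst's moves.
\end{enumerate}

\emph{Step 3: the number of corrections falls geometrically.}
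Let $2\leq j\leq J-1$, and consider the replay of a fixed $j$-script. The matrices $\bU_j,\dots,\bU_{J-1}$ are supported on folds $j,\dots,J$, and each row is nonzero in at most two of them. By (a),
\[
\log\E\Big[\exp\Big\langle\sum_{i\geq j}\bU_i,\bXi\Big\rangle\;\Big|\;\mathcal G_j\Big]
\leq\frac12\sum_s\Big\|\sum_{i\geq j}\bU_i(s)\Big\|_\infty^2
\leq\sum_s\sum_{i\geq j}\|\bU_i(s)\|_\infty^2
\leq\sum_{i\geq j}\Phi(\bU_i)\;.
\]
Hence $\E\exp(\sum_{i\geq j}G_i)\leq1$ in this replay. If the script has length $b$, Markov's inequality shows that $\sum_{i\geq j}G_i>\ell(b+1)$ has probability at most $e^{-\ell(b+1)}$. The probability that this happens for some $j$-script is at most
\[
\sum_{b\geq0}(2JK)^be^{-\ell(b+1)}\leq2e^{-\ell}\;.
\]
Outside that event, (b) and \eqref{eq:lower} give $3\ell b_j\leq\ell(b_{j-1}+1)$ in the true interaction. Equivalently,
\[
b_j-\tfrac12\leq\tfrac13\big(b_{j-1}-\tfrac12\big)\;.
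\]
Iterate this for $j=2,\dots,J-1$, starting from \eqref{eq:start}. Since $3^{J-2}\geq3N$, we get $b_{J-1}\leq\frac12+\frac13$, and so $b_{J-1}=0$.

\emph{Step 4: the last fold is accurate.}
Consider the replay of the empty $J$-script. By (a), given $\mathcal G_J$, the sum $\sum_{s\in F_J}a_J(s)\bg^T\bet_s$ at each of its queries is sub-Gaussian with variance proxy $w^2$. Except with probability $2Ke^{-\ell}$, every one of these sums is at most $w\sqrt{2\ell}$ in absolute value. When $b_{J-1}=0$, this replay is the true interaction, by (b). Then \eqref{eq:tele} and \eqref{eq:bias} give
\[
|\hat\mu-\mu|\leq\big((J-1)W+B\sqrt\lambda+\sqrt{2\ell}\big)w\leq JWw\;.
\]

\emph{Step 5: each fold has its share of the moment matrix.}
We use the trace exponential method of \citet{aw}. Fix $j\in[J]$, and put
\[
c_s=\mathbf1\{j_s=j\}-\frac1{2J}\;,\qquad \bZ_s=\sum_{r\leq s}c_r\bx_r\bx_r^T\;,\qquad L_s=N+\Tr\big(e^{-\bZ_s}-\bI\big)\;,
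\]
with $\bx_s=\mathbf0$ for samples never taken. Since $\bZ_s$ has rank at most $N$, we have $L_s\geq0$, and $L_s\geq e^{-\xi}$ for each nonzero eigenvalue $\xi$ of $\bZ_s$. For $u\in[0,1]$, the inequality $1-e^{-u}\geq u/2$ gives
\[
\E e^{-c_su}=e^{u/(2J)}\Big(1-\frac{1-e^{-u}}J\Big)\leq1\;.
\]
The label $j_s$ is independent of $\bx_s$ and the past, so conditionally on these $\E\exp(-c_s\bx_s\bx_s^T)\preceq\bI$. The Golden--Thompson inequality, applied on the span of $\bx_1,\dots,\bx_s$, now shows that $L_s$ is a supermartingale with $L_0=N$. By Ville's inequality, $\bZ_s\succeq-\ell\bI$ for all $s$, except with probability $Ne^{-\ell}$. If $\lambda=2\ell$, then at all times
\[
\bA_j=2\ell\bI+\bZ_s+\frac{\bV-\bI}{2J}\succeq\frac{\bV}{2J}\;.
\]
Holding for all $j$, this gives the bound on $w$.

The excluded events have total probability at most $\big(1+2(J-2)+2K+JN\big)e^{-\ell}\leq5JKNe^{-\ell}=\delta$.
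\end{proof}

With $\lambda=2\ell$ we have $W=\sqrt{2\ell}\,(2B+6\sqrt p)$, and Lemma~\ref{lem:general} gives
\begin{equation}\label{eq:vector}
|\hat\mu-\mu|\leq(4B+12\sqrt p)\,J^{3/2}\sqrt\ell\;\|\bx\|_{\bV^{-1}}\;.
\end{equation}
For $D=1$ and $g=1$ we have $p=2$ and $12\sqrt2<17$, which is the radius in Theorem~\ref{thm:main}.

It remains to bound the cost in this case. Here $\nabla\Phi(\bU)=2\bU$, so level $j$ needs only the two vectors $\sum_{s\in F_j}\bU_j(s)\bx_s$ and $\sum_{s\in F_{j+1}}\bU_j(s)\bx_s$. A correction of sign $\sigma$ adds $\frac{\sigma\tau}w(\bx-\lambda\bA_j^{-1}\bx)$ to the first and subtracts $\frac{\sigma\tau}w(\bx-\lambda\bA_{j+1}^{-1}\bx)$ from the second. Maintaining $\bA_j^{-1}$ and $\sum_{s\in F_j}y_s\bx_s$ costs $O(d^2)$ per sample. A query costs $O(Jd^2)$, and each of the at most $N$ corrections costs a further $O(d)$. This proves Theorem~\ref{thm:main}.

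\section{Implications of Theorem~\ref{thm:main}}\label{sec:implications}

\paragraph{Contextual Combinatorial Bandits.} In round $t\in[n]$ the learner sees contexts $\bx_t(1),\dots,\bx_t(m)$ of norm at most one, and a family $\mathcal S_t$ of super arms of size at most $k$. Arm $i$ has mean score $\mu_t(i)=\bth^T\bx_t(i)$, where $\|\bth\|\leq1$. The learner plays $S_t\in\mathcal S_t$ and observes the score of each played arm, with fresh independent $1$-sub-Gaussian noise.

Following \citet{qin}, the expected reward is $f_t(\bmu_t,S_t)$, where $f_t(\cdot,S)$ is nondecreasing on $[-1,1]^m$ and
\[
|f_t(\bu,S)-f_t(\bu',S)|\leq C\Big(\sum_{i\in S}(u(i)-u'(i))^2\Big)^{1/2}\;.
\]
Given $\bu$, an oracle returns $S\in\mathcal S_t$ with $f_t(\bu,S)\geq\alpha\max_{S'\in\mathcal S_t}f_t(\bu,S')$, where $\alpha\in(0,1]$. The contexts, $\mathcal S_t$, $f_t$ and the noise laws may be fixed in advance, or may depend on $\bth$ and on the past plays. They may not otherwise depend on the observed scores.

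We run C$^2$UCB with the estimator of Theorem~\ref{thm:main}, for $B=1$, $N=kn$ and $K=mn$. Each round, query all the contexts and let $u_t(i)$ be $\hat\mu(\bx_t(i))+\beta\|\bx_t(i)\|_{\bV_{t-1}^{-1}}$ clipped to $[-1,1]$, where $\bV_0=\bI$. Play the oracle's response to $\bu_t$, and pass the observed scores to the estimator alone.

\begin{corollary}\label{cor:c2ucb}
With probability at least $1-\delta$, writing $\Gamma=\log\det\bV_n$,
\[
\sum_{t=1}^n\Big(\alpha\max_{S\in\mathcal S_t}f_t(\bmu_t,S)-f_t(\bmu_t,S_t)\Big)\leq3C\big(\beta\sqrt{n\Gamma}+\sqrt k\,\Gamma\big)\;.
\]
In $\R^d$ we have $\Gamma\leq d\log(1+kn/d)$. For the sum of scores, or any reward with $C\leq\sqrt k$, the bound is therefore $\tilde O(\sqrt{dkn\log m}+dk)$ for $m\geq2$.
\end{corollary}

\begin{proof}
The index rule, oracle and environment together form an analyst. On the event of Theorem~\ref{thm:main}, $0\leq u_t(i)-\mu_t(i)\leq2\min\{1,\beta\|\bx_t(i)\|_{\bV_{t-1}^{-1}}\}$ for all $t$ and $i$. So for every $S\in\mathcal S_t$,
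\[
\alpha f_t(\bmu_t,S)\leq\alpha f_t(\bu_t,S)\leq f_t(\bu_t,S_t)\leq f_t(\bmu_t,S_t)+2C\min\{\sqrt k,\beta\sqrt{\rho_t}\}\;.
\]
By \eqref{eq:det}, at most $\frac32\Gamma$ rounds have $\rho_t>1$, and they contribute at most $3C\sqrt k\,\Gamma$. By \eqref{eq:det} and Cauchy--Schwarz, the rest contribute at most $2C\beta\sqrt{3n\Gamma/2}$. The bound on $\Gamma$ is the AM--GM inequality for the eigenvalues of $\bV_n$.
\end{proof}

\paragraph{Kernel Confidence Intervals.} Let $\bphi$ be the feature map of a kernel on $[0,1]^{d_0}$, with $\|\bphi\|\leq1$. Suppose that $\bphi$ is H\"older continuous, as it is for Mat\'ern and Gaussian kernels. The Gaussian process posterior standard deviation is $\sigma(z)=\|\bphi(z)\|_{\bV^{-1}}$. There is a grid of size $n^{O(1)}$, with constants depending on the kernel and $d_0$, on which every $z$ has a neighbour $\bar z$ with $\|\bphi(z)-\bphi(\bar z)\|\leq1/n$. Query the grid in each of $n$ rounds. With probability at least $1-\delta$, Theorem~\ref{thm:main} gives
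\[
|\hat\mu(\bphi(\bar z))-\bth^T\bphi(z)|\leq\beta\sigma(z)+(\beta+B)/n
\]
for all $z$ and all rounds, with $\beta=O\big((1+B)\log^2(2n/\delta)\big)$.

\citet{vsj} asked whether the radius of online kernel intervals must grow with the information gain. For sampling rules that use only the intervals, it need not, once they are centred at $\hat\mu$ in place of the posterior mean. By Corollary~\ref{cor:c2ucb} with $k=1$, maximising the upper bound has regret $\sqrt{n\Gamma}$ up to logarithms, the rate that \citet{valko} obtain by elimination.

\paragraph{Kernel and Linear Markov Decision Processes.} Consider $n$ episodes of $H$ stages, with initial states fixed in advance. At stage $h$, action $a$ in state $z$ produces a reward $r\in[0,1]$ and a next state $z'$. We are given features with $\|\bphi(z,a)\|\leq1$. We assume that, at each stage, $\E[r\mid z,a]$ has the form $\bth^T\bphi(z,a)$ with $\|\bth\|\leq B$, where $B>0$. We assume the same of $\E[v(z')\mid z,a]$ for every measurable $v$ with $\|v\|_\infty\leq1$. Regret is the sum over episodes of the optimal value less the value of the policy played.

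Partition the states into $M$ measurable cells, and let $\bar z$ be the representative of the cell containing $z$. Choose a set $\mathcal A_0$ of $m$ actions and a map $a\mapsto\bar a\in\mathcal A_0$ that fixes $\mathcal A_0$. We require
\begin{equation}\label{eq:net}
\|\bphi(z,a)-\bphi(\bar z,\bar a)\|\leq1/(nB)\qquad\text{for all }z,a\;.
\end{equation}
For a finite process, $M$ and $m$ can be the numbers of states and actions.

\begin{theorem}\label{thm:mdp}
Let $\Gamma\geq1$ bound $\log\det(\bI+B^2\sum_t\bphi_t\bphi_t^T)$ over all sequences of at most $n$ features. There is an algorithm with expected regret
\[
O\Big(H^{5/2}\log^2(2n)\sqrt{n\,\Gamma\,\log(2M)\log(2nHMm)}\Big)\;.
\]
\end{theorem}

\begin{proof}
Give each stage its own estimator from Section~\ref{sec:proof}, with $\lambda=1/B^2$, $N=n$, $K=nMm$, $D=M+1$ and $\delta=1/(2nH)$. A transition is encoded as the context $\bphi(z,a)$ and the outcome $\by=\frac12(\be_{\mathrm{cell}(z')},r)$. Then $\|\by\|_1\leq1$ and \eqref{eq:noise} holds. If $v$ takes values in $[0,H]$ and is constant on cells, then $\bg=(v,1)/H\in[0,1]^D$ satisfies
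\[
(\mathcal T_hv)(z,a):=\E[r+v(z')\mid z,a]=2H\,\bth_\bg^T\bphi(z,a)\;.
\]

Before each episode set $v_{H+1}=0$, and do the following for $h=H,\dots,1$. For each representative $\bar z$ and each $a\in\mathcal A_0$, query estimator $h$ at $\big(\bphi(\bar z,a),(v_{h+1},1)/H\big)$, and put
\[
Q_h(\bar z,a)=2H\big(\hat\mu+JWw+1/n\big)\;.
\]
Let $\pi_h(z)$ maximise $Q_h(\bar z,\cdot)$ over $\mathcal A_0$, and let $v_h(z)$ be the maximum clipped to $[0,H]$. Now draw one stage uniformly at random and play $\pi$. Pass the transition at the drawn stage to its estimator, and discard the rest of the episode.

Fix a stage $h$. The planning step, the other estimators, and the trajectories up to the drawn stages form an analyst for estimator $h$. The remainder of an episode does depend on the outcome just passed to an estimator, but it affects no later sample or query. So Lemma~\ref{lem:general} applies, and all answers at all stages are valid with probability at least $1-H\delta$.

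Consider an episode whose answers are valid. The width is a norm with $w(\bx)\leq B\|\bx\|$. By \eqref{eq:net}, replacing $(z,a)$ with $(\bar z,\bar a)$ changes the width by at most $1/n$ and $\mathcal T_hv_{h+1}$ by at most $2H/n$. As $JW\geq1$,
\begin{equation}\label{eq:surplus}
0\leq Q_h(\bar z,\bar a)-(\mathcal T_hv_{h+1})(z,a)\leq4HJW\big(w(\bphi(z,a))+2/n\big)\;.
\end{equation}
By the left inequality and backward induction, $v_h$ dominates the optimal value function. The regret of the episode is therefore at most
\[
v_1(z_1)-v_1^\pi(z_1)=\sum_{h=1}^H\E^\pi\big[v_h(z_h)-(\mathcal T_hv_{h+1})(z_h,a_h)\big]\;,
\]
where $v_1^\pi$ is the value of $\pi$. Each term in brackets is at most $H$. It is also at most the right side of \eqref{eq:surplus}, since $Q_h\geq0$ gives $v_h(z_h)\leq Q_h(\bar z_h,a_h)$. Let $w_t$ be the width of the context retained in episode $t$, measured before it is added. The retained stage is uniform, so the regret of episode $t$ is at most
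\[
4H^2JW\big(\E[\min\{1,w_t\}\mid\text{past}]+2/n\big)\;.
\]

The retained context joins a fold attaining the maximum in $w_t$ with conditional probability at least $1/J$. Applying \eqref{eq:det} to each of the $HJ$ folds gives $\E\sum_t\min\{1,w_t^2\}\leq J\cdot HJ\cdot\frac32\Gamma$. By Cauchy--Schwarz, the expected regret is at most
\[
4H^2JW\big(J\sqrt{3nH\Gamma/2}+2\big)+nH\cdot H\delta\;.
\]
Substituting $W=2+6\sqrt{2p\ell}$ completes the proof.
\end{proof}

For H\"older features on a bounded state--action domain in $\R^{d_0}$, we can take $\log(Mm)=O(\log n)$. The regret is then $H^{5/2}\sqrt{n\Gamma}$ up to logarithms. For the Mat\'ern kernel of smoothness $\nu$, the information gain bound of \citet{vkp} turns this into the rate $n^{(\nu+d_0)/(2\nu+d_0)}$, which is already optimal for bandits \citep{scarlett}. \citet{vakili} posed such a rate as an open problem. The general bound of \citet{yang} is at least $\Gamma\sqrt n$ and need not be sublinear. \citet{vo} approach the problem by domain partitioning, for kernels with polynomial eigendecay.

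For the linear processes of \citet{jin20}, we have $B=\sqrt d$ and $\Gamma=O(d\log(2n))$. The regret is then $H^{5/2}\sqrt{dn}$, up to logarithms of $n$, $H$ and the numbers of states and actions. This compares with $d\sqrt{H^3n}$ \citep{he}, whose matching lower bound uses exponentially many actions \citep{zhou}.

\paragraph{Adaptive Statistical Queries.} Let $z_1,\dots,z_N$ be independent draws from an unknown distribution on $[D]$. Take every context to be the scalar $1$, and let $\by_s=\be_{z_s}$ and $B=1$. By \eqref{eq:vector}, with probability at least $1-\delta$, the means of $K$ adaptively chosen functions $[D]\to[-1,1]$ are all estimated with error
\[
O\Big(\log^{3/2}(2N)\sqrt{\log(2D)\log(2KN/\delta)/N}\Big)\;.
\]
The best earlier bound we know of with logarithmic dependence on both $D$ and $K$ decays as $N^{-1/3}$ \citep{bassily}. \citet{lyu} show that this is optimal for mechanisms that must also match the empirical means. Our answers need not do so, since the analyst is allowed to overfit the early folds.

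\section{Discussion}\label{sec:discussion}
The leading term of Corollary~\ref{cor:c2ucb} is sharp, by the usual hypercube argument \citep[Chapter 24]{book} applied in blocks. Let $2k\leq m\leq k2^d$, $n\geq d$ and $kn\geq d^2$. Put $q=\lfloor\log_2(m/k)\rfloor$, $R=\lfloor d/q\rfloor$ and $T=\lfloor n/R\rfloor$. Give each of $R$ disjoint blocks of $q$ coordinates its own $T$ rounds. In those rounds offer $k$ copies of each vector in $\{\pm1/\sqrt q\}^q$ on the block, of which the learner plays any $k$. Leftover rounds have zero contexts. Rewards are summed, and the noise is standard Gaussian.

On the blocks, let $\bth$ have independent uniform entries $\pm\epsilon$, with $\epsilon^2=q/(4kT)$, and let its other entries be zero. Then $\|\bth\|^2\leq d^2/(2kn)\leq1$. Flipping one sign changes the law of the history by relative entropy $2kT\epsilon^2/q=1/2$. By Pinsker's inequality, each played arm has the wrong sign in each coordinate of its block with probability at least $1/4$, at a cost of $2\epsilon/\sqrt q$. Every learner thus has expected regret at least
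\[
RTkq\cdot\frac14\cdot\frac{2\epsilon}{\sqrt q}=\frac{Rq\sqrt{kT}}4\geq\frac18\sqrt{qdkn}\;.
\]
When also $n\geq dk$, this matches Corollary~\ref{cor:c2ucb} for $\alpha=1$, up to powers of $\log(kn)$.

The restriction on the analyst is used in Step 2 of the proof of Lemma~\ref{lem:general}, where the interaction is replayed without some of the rewards. A learner can always impose this restriction on itself. For the environment it is an assumption, weaker than that of contexts fixed in advance but stronger than the martingale assumption of \citet{abbasi}. Our results do not cover contexts or noise laws that react to past rewards. In that setting \citet{khamaru} give estimation lower bounds, and \citet{jin26} studies the regret of finite-armed bandits.

We have not optimised the logarithmic factors or the power of $H$, and the algorithm of Theorem~\ref{thm:mdp} enumerates its cells. Of the factor $J^{3/2}$ in the radius, $\sqrt J$ comes from splitting the data and $J$ from the telescoping in \eqref{eq:tele}. We do not know how much of it is necessary.

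\end{document}
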